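# Large optimal constellations for the peak-limited Gaussian channel are asymptotically APSK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complex Gaussian channel with fixed peak and average power constraints, used with $M$ signal points whose positions and probabilities are free. The capacity-achieving input is spread over $K$ circles and possibly the origin. We determine the smallest gap to capacity up to a factor $1+o(1)$ as $M\to\infty$. It decays as $M^{-(1+o(1))M/K}$. We prove that optimal constellations are asymptotically amplitude and phase-shift keying (APSK) signals with about $M/K$ points on each circle. When $K=1$ and $M$ is large, they are exactly PSK, possibly with a point at the origin. Under a small enough peak constraint alone, PSK is optimal for every $M\ge2$.

## I. Introduction

Let $Y=X+Z$ be the complex Gaussian channel with noise density $\varphi(z)=e^{-|z|^2}/\pi$. Given $A,P>0$, an input is *admissible* if $|X|\le A$ and $\mathbb E|X|^2\le P$. The capacity, in nats, is
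$$C=\max_{X\text{ admissible}} I(X;Y).$$
For the real channel, Smith proved that a finite constellation attains the maximum [2]. This fails in two dimensions. Shamai and Bar-David showed that the optimal input has a continuous uniform phase and lies on a finite number $K$ of circles, possibly with an atom at the origin [3].

A practical transmitter uses finitely many points. Let $\Delta_M$ be the smallest gap $C-I(X;Y)$ over admissible inputs with at most $M$ points. The usual choice under a peak constraint is APSK. Here this means a mixture of $K$ uniform laws on regular polygons centred at the origin, with arbitrary sizes, radii, orientations and weights, possibly with a point at the origin. Let $\Delta_M^{\rm APSK}$ be the smallest gap within this family.

Méric [1] cites [3] as the case for APSK. He constructs APSK signals that approach capacity under an average constraint and asks how fast they do so. He also observes that the DVB-S2X standard gives no justification for its equally populated rings. However, [3] does not say what the best *finite* constellation looks like, nor how good it is.

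De Gaudenzi *et al.* optimised the parameters of APSK for satellite links [4], and Ikeda *et al.* compared PSK and APSK numerically with $C$ [5]. The closest work is by Huleihel *et al.*, who gave a number of points sufficient for a prescribed gap [6]. The recent paper [7] bounds the gaps of specific PSK and APSK signals through angular Fourier series, which we also use. For the real channel, Wu and Verdú proved exponential convergence under an average constraint [8], and Ma, Wu and Yang obtained converses from trigonometric moment matrices [9]. Barletta and Dytso treated large peak amplitudes [10]. We know of no earlier result that gives the decay of $\Delta_M$ or the shape of the large optimal constellations.

Our main contribution (Section II) settles both questions for fixed $A$ and $P$ as $M\to\infty$. We find an asymptotic equivalent of $\Delta_M$ and show that optimal constellations organise themselves into $K$ nearly regular polygons of nearly equal sizes. For $K\ge2$, APSK itself is not optimal, because a tiny ripple on the outer rings cancels part of the error of the inner rings. This advantage is worth only a bounded number of points. Section III proves the exact optimality of PSK when $K=1$ and $M$ is large, and for all $M$ under a small peak constraint alone.

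## II. Optimal signals are asymptotically APSK

We start from the following result [3].

**Theorem (Shamai–Bar-David).** *Capacity is achieved by an input whose phase is uniform and independent of its amplitude. The amplitude takes values $0=r_0<r_1<\dots<r_K\le A$ with probabilities $p_0\ge0$ and $p_1,\dots,p_K>0$. Let $q^*$ be the output density. There is $\gamma\ge0$, equal to zero unless this input has power $P$, such that*
$$\psi(x)=C+\gamma(|x|^2-P)-D\big(\varphi(\cdot-x)\,\|\,q^*\big)$$
*is nonnegative for $|x|\le A$ and vanishes on the support of the input.*

Put $a_k=r_k^2$ and $\bar a=(a_1\cdots a_K)^{1/K}$. Let $\iota=1$ if $p_0>0$ and $\iota=0$ otherwise. The letters $B$ and $b$ denote positive constants that depend only on $(A,P)$ and may change from line to line.

An admissible input with output density $q$ has gap
$$C-I(X;Y)=D(q\|q^*)+\mathbb E\psi(X)+\gamma(P-\mathbb E|X|^2).\tag{1}$$
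The gap is thus at least $D(q\|q^*)$, with equality when $|X|$ has the optimal law.

Write $y=\sqrt t\,e^{i\phi}$ and $f_m(r,t)=e^{-r^2}I_m(2r\sqrt t)$, where $I_m$ is the modified Bessel function. Then
$$q(y)=\frac{e^{-t}}\pi\sum_{m\in\mathbb Z}u_m(t)e^{-im\phi},\qquad u_m(t)=\mathbb E\big[f_{|m|}(|X|,t)\,e^{im\arg X}\big].$$
In particular $q^*=e^{-t}Q(t)/\pi$, where $Q=\sum_{k\ge0}p_kf_0(r_k,\cdot)$ is increasing and at least $e^{-A^2}$. Define
$$\|u\|^2=\int_0^\infty|u(t)|^2\frac{e^{-t}}{Q(t)}\,dt,$$
and let $\|u\|_m^2$ be the same integral over $[0,2m]$. By Parseval's identity,
$$\chi^2(q\|q^*)=\int\frac{(q-q^*)^2}{q^*}=\|u_0-Q\|^2+2\sum_{m\ge1}\|u_m\|^2.\tag{2}$$

Output densities are uniformly Lipschitz, so $\|q-q^*\|_\infty^3\le B\int|q-q^*|$. Pinsker's inequality then gives
$$|q/q^*-1|\le Be^{2M}D(q\|q^*)^{1/6}\quad\text{on }\Omega=\{|y|^2\le2M\}.\tag{3}$$
The divergence is the $q^*$-mean of $x\ln x-x+1$ at $x=q/q^*$. This function lies between $0$ and $(x-1)^2$, and is equivalent to $(x-1)^2/2$ near $1$. Hence, when the bound in (3) tends to zero,
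$$\Big(\tfrac12-o(1)\Big)\int_\Omega\frac{(q-q^*)^2}{q^*}\le D(q\|q^*)\le\Big(\tfrac12+o(1)\Big)\int_\Omega\frac{(q-q^*)^2}{q^*}+\int_{\Omega^c}\frac{(q-q^*)^2}{q^*}.\tag{4}$$

We abbreviate $f_{m,k}=f_m(r_k,\cdot)$ and factor
$$f_m(r,t)=\frac{r^mt^{m/2}}{m!}R_m(r^2,t),\qquad R_m(a,t)=e^{-a}\sum_{j\ge0}\frac{m!\,(at)^j}{j!\,(m+j)!}.$$
Comparing the series termwise with $e^{at/m}$ shows that
$$b\le R_m\le B,\qquad|\partial_aR_m|\le B\qquad(0\le a\le A^2,\ 0\le t\le2m).\tag{5}$$
Finally, let $\Lambda_m=\|t^{m/2}/m!\|^2$ and
$$h_k(n)=p_k^2\,a_k^n\,\Lambda_n,\qquad g_k(n)=h_k(n)\,\frac{\prod_{l>k}(a_l-a_k)^2}{(K-k)!\;n^{K-k}}.$$
The number $h_k(n)$ will be the cost of replacing circle $k$ by a regular $n$-gon. The number $g_k(n)$ is what remains after cancellation by the outer circles. Minimising over positive integers with $n_1+\dots+n_K=M-\iota$, we set
$$G_M=\min\sum_kg_k(n_k),\qquad H_M=\min\sum_kh_k(n_k).$$

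Four lemmas precede the main result. The first uses zero counting, in the spirit of [11].

**Lemma 1.** *We have $r_K=A$, and $\psi$ has a simple zero at this radius.*

*Proof.* Let $a=|x|^2$ and $\beta=1-\gamma$. For some constant $d$,
$$\psi(x)=\mathbb E\,F(|x+Z|^2)=e^{-a}\sum_{j\ge0}\frac{a^j}{j!^2}\int_0^\infty t^je^{-t}F(t)\,dt,\qquad F(t)=\ln Q(t)-\beta t-d.$$
If $\beta\le0$, then $\psi$ is strictly increasing in $a$, which contradicts $\psi(0)\ge0=\psi(r_K)$. So $\beta>0$. As $\ln Q\le2A\sqrt t$, we get $\psi\to-\infty$ when $a\to\infty$.

We use the rules of Descartes and Laguerre [12, Part V]. An entire series has no more positive zeros, with multiplicity, than its coefficients have sign changes. A transform $j\mapsto\int_{(0,\infty)}t^j\,d\tau$ has no more real zeros than $\tau$ has sign changes.

The function $F$ has the sign of
$$Q(t)-e^{d+\beta t}=\sum_{j\ge0}\frac{t^j}{j!^2}\int a^j\,d\tau(a),\qquad\tau=\sum_{k\ge0}p_ke^{-a_k}\delta_{a_k}-\frac{e^{d-a/\beta}}\beta\,da.$$
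On $(0,\infty)$ the measure $\tau$ has $2K$ sign changes, and an atom at $0$ affects only the coefficient $j=0$. Hence $F$ has at most $2K+\iota$ sign changes. The function $j\mapsto\int t^je^{-t}F\,dt$ then has at most $2K+\iota$ zeros, and $j=0$ is one of them if $\iota=1$. Therefore $\psi$ has at most $2K$ zeros in $a>0$, with multiplicity.

The zeros $a_1,\dots,a_{K-1}$ are interior minima, so they are multiple. If $a_K$ were multiple too, these $K$ zeros would be double and there would be no other. Then $\psi$ would never become negative. So $a_K$ is simple and $\psi$ changes sign there, which forces $r_K=A$. ∎

**Lemma 2.** *As $m\to\infty$,*
$$\Lambda_m\sim\frac{2\sqrt{\pi A}\,e^{3A^2/2}}{p_K}\cdot\frac{m^{1/4}e^{-2A\sqrt m}}{m!}.\tag{6}$$
*If $J\subset\{1,\dots,K\}\setminus\{k\}$ has $j$ elements, then in both norms $\|\cdot\|$ and $\|\cdot\|_m$,*
$$\operatorname{dist}^2\big(f_{m,k},\operatorname{span}\{f_{m,l}:l\in J\}\big)\sim a_k^m\Lambda_m\frac{\prod_{l\in J}(a_l-a_k)^2}{j!\,m^j}.\tag{7}$$
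*These distances are positive for every $m\ge1$.*

*Proof.* Let $T$ have density $t^me^{-t}/m!$ and put $s=(T-m)/\sqrt m$. Then $s$ converges in law to $\mathcal N(0,1)$, and each of its exponential moments is bounded for large $m$. Since $0\le I_0'\le I_0$,
$$e^{-2A|s|}\le Q(m)/Q(T)\le e^{2A|s|}.\tag{8}$$
By Lemma 1, $Q(t)\sim p_Ke^{2A\sqrt t-A^2}(4\pi A\sqrt t)^{-1/2}$. The ratio in (8) therefore tends to $e^{-As}$, locally uniformly in $s$. Thus
$$m!\,\Lambda_m=\mathbb E[1/Q(T)]\sim e^{A^2/2}/Q(m),$$
which is (6). Let $\omega_m$ be the law of $T$ reweighted by $1/Q$. Under $\omega_m$, the variable $s$ converges to $\mathcal N(-A,1)$, again with bounded exponential moments.

The series defining $R_m$ equals $m!$ times the coefficient of $w^m$ in $e^{w+at/w}$. Integrating over $w=me^{iv/\sqrt m}$ gives
$$R_m(z\sqrt m,T)=\frac{m!\,e^m}{2\pi m^{m+1/2}}\int_{-\pi\sqrt m}^{\pi\sqrt m}e^{\,m(e^{iv/\sqrt m}-1)-iv\sqrt m+z[(\sqrt m+s)e^{-iv/\sqrt m}-\sqrt m]}\,dv.$$
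For $|z|\le1$, the integrand has modulus at most $e^{-2v^2/\pi^2+|v|+|s|}$ and tends to $e^{-v^2/2+z(s-iv)}$. Consequently
$$|R_m(z\sqrt m,T)|\le Be^{|s|},\qquad R_m(z\sqrt m,T)\to e^{zs-z^2/2}=\sum_{i\ge0}\frac{\mathrm{He}_i(s)}{i!}z^i\tag{9}$$
locally uniformly, where $\mathrm{He}_i$ is the monic Hermite polynomial.

List the $a_l$ with $l\in J$, followed by $a_k$. Let $D_i$ be the divided difference of $R_m(\cdot,T)$ at the first $i+1$ of these nodes. By Newton's formula, the left side of (7) equals
$$a_k^m\Lambda_m\prod_{l\in J}(a_l-a_k)^2\;\operatorname{dist}^2_{L^2(\omega_m)}\big(D_j,\operatorname{span}\{D_0,\dots,D_{j-1}\}\big).$$
By (9) and Cauchy's formula on $|z|=1$, the function $m^{i/2}D_i$ is $O(e^{|s|})$ and tends to $\mathrm{He}_i(s)/i!$. The Gram matrix of these functions therefore converges to a nonsingular limit. Restricting to $T\le2m$, that is $s\le\sqrt m$, does not change the limit.

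Under a Gaussian law of unit variance, a monic polynomial of degree $j$ has squared distance $j!$ from the polynomials of lower degree. This proves (7). For fixed $m$, the Taylor coefficients of the functions $t^{-m/2}f_{m,k}$ form a rescaled Vandermonde matrix, so these functions are independent. ∎

**Lemma 3.** *Let $\nu$ be a phase distribution with at most $n$ atoms. Put $c(m)=\int e^{im\theta}d\nu$ and $\sigma=\sum_{m=1}^{n-1}|c(m)|$. There is $\alpha$ with $|\alpha|=1$ such that*
$$|e^{in\theta}-\alpha|\le8\sigma\quad\text{at every atom.}$$
*If $\sigma\le1/100$, there is exactly one atom within $4\pi\sigma/n$ of each solution of $e^{in\theta}=\alpha$, and its mass is within $2\sigma/n$ of $1/n$.*

*Proof.* We may assume $\sigma<1/4$. In $L^2(\nu)$, let $e_j=e^{ij\theta}$ and $V=\operatorname{span}\{e_1,\dots,e_{n-1}\}$. In the Gram matrix of these vectors, the off-diagonal entries of any row or column have total modulus at most $2\sigma$. So $\dim V=n-1$ and $\dim V^\perp\le1$.

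The isometry $f\mapsto e_n\bar f$ preserves $V$ and exchanges $e_0$ and $e_n$. Their components in $V^\perp$ thus have equal norms, and
$$e_n-\alpha e_0=\sum_{j=1}^{n-1}\xi_je_j\quad\text{with }|\alpha|=1.$$
Taking inner products with $e_1,\dots,e_{n-1}$ gives $\sum|\xi_j|\le2\sigma/(1-2\sigma)$, which proves the first claim.

The Gram matrix of $e_0,\dots,e_{n-1}$ is within $2\sigma$ of the identity in operator norm. So $\nu$ has $n$ atoms $\theta_l$, with masses $w_l$. The matrix $U=(\sqrt{w_l}\,e^{ij\theta_l})_{l,j}$ is square, hence $UU^*$ is also within $2\sigma$ of the identity. Its diagonal entries are $nw_l$. Every atom is within $4\pi\sigma/n$ of a solution. Two atoms near the same solution would give an off-diagonal entry of modulus at least $(1-2\sigma)\cos(8\pi\sigma)>2\sigma$, which is impossible. ∎

**Lemma 4.** *We have $G_M=\big((eK\bar a+o(1))/M\big)^{M/K}$. Suppose that $\sum n_k\le M-\iota$ and $\sum g_k(n_k)\le(1+o(1))G_M$. Then for large $M$ we have $\sum n_k=M-\iota$, $\ g_k(n_k-1)\ge G_M/(2K)$, and*
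$$n_k=\frac MK\left(1+\frac{\ln(a_k/\bar a)+o(1)}{\ln M}\right).\tag{10}$$
*The same holds for $h_k$ and $H_M$.*

*Proof.* By (6), both $g_k$ and $h_k$ satisfy
$$\frac{g_k(n+1)}{g_k(n)}\sim\frac{a_k}n,\qquad\ln g_k(n)=-n\ln n+n\ln(ea_k)+o(n).\tag{11}$$
Put $N=M/K$. The even split is available, and every split has some $n_k\le N$. Hence $\ln G_M\sim-N\ln N$.

Under the hypothesis, all $n_k$ tend to infinity. Adding a point to the ring with the largest term lowers the sum by at least $(1-o(1))G_M/K$. So no point is left unused, and taking that point from another ring $k$ must cost at least $G_M/(2K)$.

It follows that $\ln g_k(n_k)=\ln G_M+O(\ln M)$. Thus $n_k\sim N$ and
$$n_k\ln N-N\ln(ea_k)=-\ln G_M+o(N).$$
Averaging over $k$ gives the formula for $G_M$. Subtracting the average gives (10). ∎

We can now state the main result.

**Theorem 1.** *Fix $A,P>0$ and let $M\to\infty$.*

*(a) We have $\Delta_M\sim G_M$ and $\Delta_M^{\rm APSK}\sim H_M$. In particular,*
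$$\Delta_M=\left(\frac{eK\bar a+o(1)}M\right)^{M/K}.$$

*(b) Consider admissible constellations with at most $M$ points and gap $(1+o(1))\Delta_M$. For large $M$, they consist of $\iota$ points within $o(1/M)$ of the origin and $K$ groups whose sizes $n_k$ satisfy (10). Group $k$ has one point within $o(1/M)$ of each vertex of a centred regular $n_k$-gon of radius $r_k$. Each of these points has probability $(1+o(1))p_k/n_k$.*

*(c) The gap $\Delta^{\rm APSK}_{M+K(K-1)/2}$ is within constant factors of $\Delta_M$, and $\Delta^{\rm APSK}_{M+K(K+1)/2}=O(\Delta_M/M)$. If $K\ge2$, then $\limsup\Delta_M/\Delta_M^{\rm APSK}<1$.*

*Proof.* We first build a good constellation. We then show that any good constellation lies very close to the circles, and apply Lemma 3 on each circle.

<u>Step 1: Construction.</u> Let $(n_k)$ attain $G_M$. By (10), $n_1<\dots<n_K$. Let
$$v_k=f_{n_k,k}-\sum_{l>k}\beta_{kl}f_{n_k,l}$$
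be the residual of the orthogonal projection of $f_{n_k,k}$ on the functions of the outer circles. By (7), $p_k^2\|v_k\|^2\sim g_k(n_k)$. Also, $\|v_k\|$ is at least $|\beta_{kl}|$ times the distance from $f_{n_k,l}$ to the span of the other $K-1$ functions. Hence
$$|\beta_{kl}|\le M^B(r_k/r_l)^{n_k}\le e^{-bM}.$$

We use the existence of Szegő quadratures [13]: if $c(0)=1$ and the Hermitian Toeplitz matrix $(c(i-j))_{0\le i,j<n}$ is positive definite, some phase distribution with $n$ atoms has Fourier coefficients $c(0),\dots,c(n-1)$.

For $l=1,\dots,K$ in turn, choose a distribution $\nu_l$ with $n_l$ atoms such that
$$p_lc_l(n_k)=-p_kc_k(n_k)\beta_{kl}\quad(k<l),\qquad c_l(m)=0\quad\text{for the other }1\le m<n_l.$$
This is possible because $\sigma_l=\sum_{0<m<n_l}|c_l(m)|$ is exponentially small. Give $|X|$ the optimal law, and use the phases $\nu_l$ on circle $l$. This input is admissible and has $M$ points. Its harmonics are $u_0=Q$ and, for $m\ge1$,
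$$u_m=\sum_{k:\,n_k=m}p_kc_k(n_k)v_k+\sum_{k:\,n_k<m}p_kc_k(m)f_{m,k}.$$

Lemma 3 gives $|c_k(m)|\le9\sigma_k$ for $n_k<m<2n_k$. The squared norms of the second sum, added over $m$, are thus at most
$$B\sum_k\big(\sigma_k^2h_k(n_k)+h_k(2n_k)\big)=o(G_M).$$
By (2), $\chi^2(q\|q^*)\le(2+o(1))G_M$. Since (7) holds in both norms, $\|v_k\|_{n_k}\sim\|v_k\|$, so $\Omega^c$ contributes only $o(G_M)$. Now (1) and (4) give $\Delta_M\le(1+o(1))G_M$.

The same argument with $\beta_{kl}=0$, regular polygons and a split attaining $H_M$ gives $\Delta_M^{\rm APSK}\le(1+o(1))H_M$.

<u>Step 2: Amplitudes.</u> Take any admissible input with at most $M$ points and gap $\Delta$. Every polynomial $W$ on the plane equals $\tilde W*\varphi$ for a polynomial $\tilde W$. Let $X^*$ be the optimal input. The Cauchy–Schwarz inequality and the bound $\int(\sqrt q-\sqrt{q^*})^2\le D(q\|q^*)$ give
$$|\mathbb EW(X)-\mathbb EW(X^*)|=\Big|\int\tilde W\,(q-q^*)\Big|\le B_W\sqrt\Delta.\tag{12}$$

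Assign each point $x$ to the nearest of the amplitudes $r_0,\dots,r_K$, and let $\delta(x)$ be its distance to that amplitude. Let $\tilde p_k$ be the mass assigned to $r_k$. We claim that
$$\mathbb E\,\delta(X)^2\le B\sqrt\Delta,\qquad|\tilde p_k-p_k|\le B\sqrt\Delta.\tag{13}$$
For the first bound, use $W=|x|^2\prod_{k\ge1}(|x|^2-a_k)^2\ge b\,\delta(x)^2$ in (12). For the second, use a polynomial in $|x|^2$ with value $\mathbf 1_{l=k}$ and zero derivative at each $a_l$. It differs from the indicator of group $k$ by at most $B\delta^2$.

For $k\ge1$, let the phase distribution of group $k$ have $n_k$ atoms, and define $c_k(m)$ and $\sigma_k$ as in Lemma 3. For small $\Delta$, (13) implies $\sum n_k\le M-\iota$. By (5) and (13),
$$\Big\|u_m-\sum_kp_kc_k(m)f_{m,k}\Big\|_m\le B^m\sqrt{\Lambda_m}\,\Delta^{1/4}\qquad(m\ge1).\tag{14}$$

<u>Step 3: Phases.</u> In view of Step 1, we may assume $\Delta\le M^{-M/(2K)}$. Then (4) yields
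$$\sum_{m=1}^M\|u_m\|_m^2\le(1+o(1))\Delta.\tag{15}$$
Apply Lemma 2 to (14), with $J$ containing all indices other than $k$. We obtain
$$|c_k(m)|\le B^m\big(\sqrt{m!\,\Delta}+\Delta^{1/4}\big)\qquad(1\le m\le M).$$
This is $O(M^{-bM})$ for $m\le M/(4K)$. Lemma 3 gives $|c_k(n_k)|\ge1-8\sigma_k$, so $n_k>M/(4K)$.

For $M/(4K)<m\le M$, use $J=\{l:l>k\}$ instead. The inner circles and the error in (14) are exponentially small compared with $\sqrt{g_k(m)}$. Hence, uniformly in this range,
$$|c_k(m)|\le(1+o(1))\frac{\|u_m\|_m}{\sqrt{g_k(m)}}+e^{-bM}.\tag{16}$$
Summing over $m<n_k$ and using (11) and (15), we get
$$\sigma_k\le\frac{2\|u_{n_k-1}\|_{n_k-1}}{\sqrt{g_k(n_k-1)}}+B\sqrt{\frac\Delta{M\,g_k(n_k-1)}}+o(1).\tag{17}$$

Call $k$ *active* if $g_k(n_k)\ge\Delta/\sqrt M$. In that case $g_k(n_k-1)\ge b\sqrt M\,\Delta$, so $\sigma_k\to0$ and $|c_k(n_k)|\to1$. By (16),
$$\|u_{n_k}\|_{n_k}^2\ge(1-o(1))\,g_k(n_k).\tag{18}$$
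Active terms $g_k(n_k)$ thus lie between $\Delta/\sqrt M$ and $2\Delta$. For $k<l$, the ratio $g_k(n)/g_l(n)$ is exponentially small in $n$, so active indices have distinct $n_k$.

We may therefore add the inequalities (18) inside (15). The inactive terms total $o(\Delta)$, and so
$$\Delta\ge(1-o(1))\sum_kg_k(n_k)\ge(1-o(1))G_M.\tag{19}$$
This proves $\Delta_M\sim G_M$.

<u>Step 4: Shape.</u> Suppose that $\Delta\sim G_M$. By (19), Lemma 4 applies. The active harmonics account for $(1-o(1))G_M$ in (15), so all others together contribute $o(G_M)$. By (10), $n_k-1$ is not one of the $n_l$. As $g_k(n_k-1)\ge G_M/(2K)$, (17) gives $\sigma_k\to0$ for every $k$.

Since $\sum n_k=M-\iota$, group $k$ has exactly $n_k$ points and group $0$ has exactly $\iota$. Lemma 3 gives the phases and probabilities claimed in (b). Every point has probability at least $b/M$, so (13) gives $\delta(x)^2\le BM\sqrt\Delta$ at every point. This proves (b).

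<u>Step 5: Converse for APSK.</u> Suppose now that the input is APSK. By (13), each group $k\ge1$ is exactly one polygon. So $|c_k(m)|$ is $1$ if $n_k$ divides $m$, and $0$ otherwise.

Consider the indices $k$ with $h_k(n_k)\ge M^{-1}\max_lh_l(n_l)$. For such $k$, every $l>k$ has $n_l>n_k$, since otherwise $h_l(n_l)\ge h_l(n_k)\ge e^{bM}h_k(n_k)$. These $n_k$ are therefore distinct, and no outer circle contributes to harmonic $n_k$ in (14). Inner circles contribute exponentially less than circle $k$. Hence $\|u_{n_k}\|_{n_k}^2\sim h_k(n_k)$, and (15) gives $\Delta\ge(1-o(1))H_M$. This completes (a).

<u>Conclusion.</u> By (11), $g_k(n)/h_k(n+K-k)$ has a finite positive limit. So $G_M$ and $H_{M+K(K-1)/2}$ are within constant factors. Adding one point to every ring gives $H_{M+K}=O(H_M/M)$.

Finally, let $K\ge2$ and let $(n_k)$ attain $H_M$. This split gives $G_M\le h_K(n_K)+o(H_M)$. Moving one point from ring $1$ to ring $K$ gives $G_M\le Bh_1(n_1)+o(H_M)$. As $h_1(n_1)+h_K(n_K)\le H_M$, we obtain $\limsup G_M/H_M\le B/(B+1)<1$. This proves (c). ∎

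## III. PSK signals can be exactly optimal

With a single circle no cancellation is available, and the description in Theorem 1 becomes exact. We write $n$-PSK for the uniform law on a centred regular $n$-gon of radius $A$. An optimal $M$-point input exists by compactness.

**Theorem 2.** *(a) Fix $(A,P)$ with $K=1$. For all large $M$, every optimal input with at most $M$ points is $M$-PSK if $p_0=0$. If $p_0>0$, it is a mixture of $(M-1)$-PSK and the origin.*

*(b) There is $A_0>0$ with the following property. If $A\le A_0$ and $P\ge A^2$, then for every $M\ge2$, $M$-PSK is the only optimal input with at most $M$ points, up to rotation.*

*Proof.* We take a sequence of optimal input laws $\mu$ and show that they eventually have the stated form. In case (a), $M\to\infty$. In case (b), $A\to0$ and $M\ge2$ is arbitrary. Put $n=M-\iota$. In both cases $A^2/n\to0$, and the constants below are uniform along the sequence.

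<u>Step 1: Uniform estimates.</u> In case (b), the circle of radius $A$ achieves capacity [14]. We need a quantitative version. For this input,
$$D(\varphi(\cdot-x)\|q^*)=|x|^2-\mathbb E\ln Q(|x+Z|^2),$$
and $0\le(\ln Q)'\le A^2$ because $I_1(z)\le zI_0(z)/2$. The variable $|x+Z|^2$ increases stochastically with $|x|$ and has mean $|x|^2+1$. The optimality conditions therefore hold with $\gamma=0$, $\iota=0$ and
$$\psi(x)\ge(1-A^2)(A^2-|x|^2)\qquad(|x|\le A).\tag{20}$$

Put $\lambda_m=A^{2m}\Lambda_m$. Recall that $m!\Lambda_m=\mathbb E[1/Q(T)]$, where $Q$ is increasing and $e^{-A^2}\le Q\le e^{2A\sqrt t}$. It follows that
$$\lambda_{m+1}\le\frac{A^2}{m+1}\lambda_m,\qquad b\,e^{-2A\sqrt m}\frac{A^{2m}}{m!}\le\lambda_m\le B\frac{A^{2m}}{m!}.\tag{21}$$
Moreover, $\|f_{m,1}\|^2$ and $\|f_{m,1}\|_m^2$ are within constant factors of $\lambda_m$. In case (a) this follows from Lemma 2. In case (b) it follows for large $m$ from the bounds (5), (8) and (9), which are uniform for $A\le1$. For the remaining $m$, use $e^{-1}\le R_m,Q\le e^{2\sqrt t}$.

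<u>Step 2: A competitor.</u> If $\iota=1$, let $x_0$ be the point near the origin given by Theorem 1, let $w_0$ be its mass, and put $\zeta=|x_0|$. If $\iota=0$, put $w_0=\zeta=0$.

Let $\nu$ be the phase distribution of the other points, with $c(m)$ and $\sigma$ as in Lemma 3. Rotate so that $\alpha=1$. Then
$$1-\cos n\theta\le32\sigma^2\quad\text{at every atom of }\nu.\tag{22}$$
Let $\eta$ be the $\mu$-integral of $1-|x|/A$ over these points. We have $\int\psi\,d\mu\ge bA^2\eta$, by Lemma 1 and Theorem 1(b) in case (a), and by (20) in case (b).

Let $\mu'$ put mass $\tau$ on the $n$-PSK that contains the point $A$, and mass $1-\tau$ at the origin. We take $\tau=1$ if $\iota=0$, and $\tau=\mathbb E_\mu|X|^2/A^2$ if $\iota=1$. This input is admissible, and its power is at least that of $\mu$. When $\iota=1$, we have $|\tau-(1-w_0)|\le B(\eta+\zeta^2)$, and (12) gives $|\tau-p_1|\le B\sqrt{\lambda_n}$.

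Let $q'$ be the output density of $\mu'$. By (2) and (21), $\chi^2(q'\|q^*)\le B\lambda_n$. Also $D(q\|q^*)\le\Delta_M\le B\lambda_n$, by Theorem 1 in case (a) and by comparison with $\mu'$ in case (b).

Put $\ell=\ln(q'/q^*)$, $\Phi=\ell*\varphi$ and $D'=D(q\|q')$. Subtracting (1) for the two inputs and using the optimality of $\mu$, we get
$$0\ge bA^2\eta+D'+\int\Phi\,d(\mu-\mu').\tag{23}$$

<u>Step 3: The last term is small.</u> Keeping only the nearest PSK point shows that $q'\ge bq^*/n$ for $|y|\le n^2/A$. On this disc, $|\ell|\le B\ln n\,|q'/q^*-1|$. Elsewhere $|\ell|\le4A|y|+A^2$. Hence
$$\int\ell^2q^*\le B\lambda_n\ln^2n+Be^{-n^4/(2A^2)}\le B\lambda_n\ln^2n.$$
By the Cauchy–Schwarz inequality, $\Phi$ and its first two derivatives are $O(\sqrt{\lambda_n}\ln n)=o(A)$ on $|x|\le A$.

The function $\Phi$ has the symmetries of the polygon. So $\nabla\Phi(0)=0$ and $\Phi(Ae^{i\theta})=\sum_{j\ge0}\Phi_j\cos jn\theta$. The Cauchy–Schwarz inequality also gives $|\Phi_j|\le B\sqrt{\lambda_{jn}\lambda_n}\,\ln n$ for $j\ge1$. Using $1-\cos jn\theta\le j^2(1-\cos n\theta)$, (21) and (22), we find that at every atom of $\nu$,
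$$|\Phi(Ae^{i\theta})-\Phi(A)|\le B\sigma^2\lambda_n\ln n.$$
Now move $x_0$ to the origin, move the other points radially to the circle, and then adjust the phases and the mass. This gives
$$\Big|\int\Phi\,d(\mu-\mu')\Big|\le o(1)\,(A^2\eta+\zeta^2)+B\sigma^2\lambda_n\ln n.\tag{24}$$

<u>Step 4: The divergence controls the asymmetry.</u> By (3), both $q/q^*$ and $q'/q^*$ tend to $1$ uniformly on $\Omega$. The density $q'$ has no harmonic of order $1\le m<n$. Hence $\|u_m\|_m^2\le BD'$ for these $m$.

By (5), for $r\le A$ and $t\le2m$,
$$|f_m(r,t)-f_m(A,t)|\le Bm\Big(1-\frac rA\Big)f_m(A,t),\qquad f_m(r,t)\le B\Big(\frac rA\Big)^mf_m(A,t).$$
Therefore $|c(m)|\le B\big(\sqrt{D'/\lambda_m}+m\eta+(\zeta/A)^m\big)$. Summing over $m<n$ with (21) gives
$$\sigma^2\le B\Big(\frac{A^2D'}{n\lambda_n}+n^4\eta^2+\zeta^2\Big).\tag{25}$$

If $\iota=1$, then on $[0,2]$,
$$u_1=(1-w_0)c(1)f_{1,1}+w_0x_0\sqrt t+O(\eta+\zeta^3).$$
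The functions $f_{1,1}$ and $\sqrt t$ are linearly independent, $w_0\to p_0>0$ and $\zeta\to0$. Hence $\zeta^2\le B(D'+\eta^2)$.

<u>Conclusion.</u> In both cases, $A^2\ln n/n\to0$ and $\lambda_nn^4\ln n=o(A^2)$. By Step 4, the right side of (24) is therefore $o(1)\,(A^2\eta+D')$. Inequality (23) eventually forces $D'=0$. Gaussian convolution is injective, so $\mu=\mu'$. ∎

## IV. Concluding remarks

Under a peak constraint, the APSK structure need not be imposed, since it emerges from the maximisation of mutual information. The optimal ring sizes (10) are asymptotically equal, whatever the radii and the ring probabilities. A design based on minimum distance would instead make them proportional to the radii. This gives an asymptotic argument for equally populated rings, such as those of DVB-S2X discussed in [1]. However, the correction in (10) decays only as $1/\ln M$, and we make no claim about the sizes used in the standard.

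The freedom to choose the probabilities matters. When $K=1$ and $p_0=0$, the optimal signals of Theorem 2 are equiprobable. In every other case $0<p_1<1$. An equiprobable $M$-point constellation has $M\tilde p_1\in\mathbb Z$, so by (13) its gap is at least $b\operatorname{dist}(Mp_1,\mathbb Z)^2/M^2$. This is of order $M^{-2}$ for infinitely many $M$, far above $\Delta_M$.

We have not computed $A_0$ or the thresholds on $M$, and Theorem 1 does not cover a peak amplitude that grows with $M$. For $K\ge2$, we describe the optimal constellation only asymptotically. It remains open whether $M$-PSK is optimal for every $M$ whenever a single circle achieves capacity.
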